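# Kernels without Simple Features: An Exponential Lower Bound for Partitionable Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

String kernels are usually inner products of pattern counts. There may be exponentially many features, but each of them is computed by a small automaton. The theory of partitionable kernels defines kernels by recurrence formulas instead, and we ask whether it contains positive definite kernels of a really different nature. We show that it does. We construct a positive definite partitionable kernel such that every feature map for it contains a feature that needs $2^{\Omega(n)}$ states on strings of length at most $n$. The bound is unconditional, allows any number of features, and is optimal up to the constant in the exponent. It carries over to the associated mapping kernel. We also prove that small automata can neither approximate the feature map nor provide accurate random features. In the language of tensor networks, a matrix product density operator of bounded bond dimension can be almost perfectly distinguishable from every mixture of matrix product states of polynomial bond dimension.

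## 1. Introduction

A kernel for structured data has to be positive definite, and it has to be cheap to evaluate. For strings, both requirements are traditionally met by one idea. We choose a family of patterns, let $f_j(x)$ be a weighted count of the occurrences of the $j$-th pattern in $x$, and put

$$K(x,y)=\sum_j f_j(x)f_j(y). \tag{1}$$

The spectrum kernel (Leslie et al., 2002) and the subsequence kernels (Lodhi et al., 2001) have this form. Positive definiteness is evident, and each feature $f_j$ is *simple*: a weighted automaton with few states computes it.

The mapping kernel (Shin & Kuboyama, 2008), which extends the convolution kernel of Haussler (1999), does not start from features. It is defined by

$$K(x,y)=\sum_{(x',y')\in M_{x,y}}\kappa(x',y'), \tag{2}$$

where $M_{x,y}$ is, for example, the set of pairs of subsequences of $x$ and $y$ of equal length. In this example, $K$ is positive definite if $\kappa$ is, and dynamic programming computes $K$ if $\kappa$ is *partitionable* (Shin, 2011). Partitionable kernels are graded by their *hidden degree*. Shin (2013) observed that the kernels in use all have hidden degree one, classified those of hidden degree two, and proposed the higher degrees as a frontier for kernel design.

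How new can the kernels of this frontier be? Every positive definite kernel on strings has some expansion (1), so we make the question precise as follows.

> Does every positive definite partitionable kernel have an expansion (1) in which each feature is computed by a small automaton?

If so, the entire frontier would still be pattern counting, with more general patterns. We would have an analogue of Bochner's theorem, with automata in place of sinusoids, and a starting point for random features (Rahimi & Recht, 2007). There is evidence in favor. The answer is affirmative for hidden degrees one and two, and for every kernel that meets the standard criterion of positive definiteness (Section 2). Also, the reproducing kernel Hilbert space of a partitionable kernel is always spanned by small automata, namely by the functions $\kappa(\cdot,y)$.

Earlier work has studied a more demanding requirement, that *one* small device generate all of the features. Cortes et al. (2004) asked this for rational kernels, where the device is a transducer. In physics, the Gram matrix of a positive definite partitionable kernel is called a matrix product density operator, and the device is a local purification. De las Cuevas et al. (2013; 2016) proved that purifications of bounded size need not exist. Their examples, however, are diagonal matrices. The features of a diagonal kernel are multiples of indicators of single strings, and are as simple as features can be. These results therefore leave our question open. The closest result that we know points in the affirmative direction: Bakshi et al. (2026) proved that thermal states of spin chains are mixtures of matrix product states of bounded bond dimension.

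In this paper, we answer the question in the negative. We construct one positive definite partitionable kernel with three properties.

1. Every expansion (1) contains a feature that needs exponentially many states (Theorem 1). The same holds for the mapping kernel (2) over subsequences (Corollary 1).
2. On suitable strings of length at most $N$, features with $2^{\gamma N^{1/6}}$ states approximate its feature map hardly better than the zero map does (Theorem 2). Here, $\gamma>0$ is a constant.
3. Random features computed by small automata, with moderate fourth moments, cannot reproduce its values to within a certain inverse polynomial error (Theorem 3).

To our knowledge, no superpolynomial lower bound of the first kind was known.

The proof has two parts. First, we place copies of a vector space around a cycle, and join them by the steps of a computation, as in the clock construction of Feynman and Kitaev (Kitaev et al., 2002). The kernel is positive definite only because of one sign on the cycle. Such a matrix is not a sum of positive semidefinite matrices supported on short arcs, a phenomenon familiar from sparse matrices (Agler et al., 1988). Hence, some feature must be correlated between distant points of the cycle. Secondly, we design the computation so that it maps *every* small automaton to a function almost orthogonal to *all* small automata. For this, we combine the uncertainty principle of Donoho & Stark (1989) with an incidence theorem over finite fields. Combining an uncertainty principle with tools of randomness extraction is an idea of Indyk (2007), and our use of points and lines follows the condenser of Zuckerman (2007).

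## 2. Partitionable kernels and their features

The alphabet $\Sigma$ is finite, and all vector spaces are real. Projections are orthogonal, and the norm of a matrix is its operator norm. As usual, a kernel is positive definite if its Gram matrices are positive semidefinite. An inner kernel $\kappa$ compares strings of equal length, and is zero on other pairs.

**Definition 1 (Shin, 2011)** *A family $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_h)$ is* partitionable *if there are matrices $\mathbf Q_1,\dots,\mathbf Q_h$ such that*

$$\kappa_i(x'x'',y'y'')=\boldsymbol\kappa(x',y')\,\mathbf Q_i\,\boldsymbol\kappa(x'',y'')^{\mathsf T}$$

*whenever $|x'|=|y'|$ and $|x''|=|y''|$. A kernel is partitionable if it belongs to such a family, and the least size of such a family is its* hidden degree.

We call $\kappa$ *rational* if

$$\kappa(x,y)=\alpha^{\mathsf T}A(x_1,y_1)\cdots A(x_n,y_n)\beta$$

for fixed vectors $\alpha,\beta$ and fixed square matrices $A(\cdot,\cdot)$. Such a kernel is evaluated with $O(n)$ arithmetic operations. It is partitionable, because it forms a partitionable family together with the entries of the matrix product.

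We use the standard closure properties of rational functions on $(\Sigma\times\Sigma)^*$ (Berstel & Reutenauer, 2011). They include the length function and the indicators of regular languages. They are closed under linear combinations, pointwise products, exchange of $x$ and $y$, and concatenation. They are also closed under the Kleene star of a function that vanishes on the empty string.

**Definition 2** *Let $X\subseteq\Sigma^n$. A function $f:X\to\mathbb R$ has $s$* states *if*

$$f(x)=\alpha^{\mathsf T}A_1(x_1)\cdots A_n(x_n)\beta\qquad(x\in X)$$

*for some vectors $\alpha,\beta$ and $s\times s$ matrices $A_i(\cdot)$. A kernel has $s$*-state features *on $X$ if it has an expansion (1) on $X$ in which every $f_j$ has $s$ states.*

The matrices may depend on the position and on the feature, and the number of features is unrestricted. A weighted automaton is the case where the matrices do not depend on the position. Any function computed in one pass with $b$ bits of memory has $2^b$ states. Our proofs remain valid if the sum in (1) is replaced with an integral.

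**Example 1** *Assume that the $\mathbf Q_i$ have non-negative entries and that the $\kappa_i$ are positive definite on single letters. This is the criterion of Shin (2011). On $\Sigma^n$, $n\ge1$, each $\kappa_i$ is then a non-negative combination of products $\prod_l\kappa_{j_l}(x_l,y_l)$ (Shin, 2013, Lemma 1). Expanding every factor, we obtain features of the form $\prod_l g_l(x_l)$, which have one state.*

**Example 2** *Assume that a positive definite $\kappa$ is invariant when the positions of $x$ and $y$ are permuted together. This holds for hidden degree at most two (Shin, 2013, Theorem 3 and Lemma 3). Let $G$ be its Gram matrix on $\Sigma^n$. The functions $f_z(x)=G^{1/2}[z,x]$ give an expansion (1). Since $G^{1/2}$ has the same invariance, $f_z(x)$ depends only on how often each pair of letters occurs among the $(z_l,x_l)$. Hence, $f_z$ has $(n+1)^{|\Sigma|^2}$ states.*

**Example 3** *For a transducer $T$, the kernel $T\circ T^{-1}$ of Cortes et al. (2004) has the features $T(\cdot,z)$, each with $O(|z|+1)$ states. They are of polynomial size whenever the outputs have polynomial length.*

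## 3. A partitionable kernel without simple features

### 3.1. The main theorem

We let $\gamma=10^{-4}$ throughout.

**Theorem 1** *There is a positive definite partitionable kernel $\kappa$ over a finite alphabet with the following property. For every sufficiently large $n$, there is a set $X$ of strings, of a common length at most $n$, on which $\kappa$ does not have $2^{\gamma n}$-state features.*

Every function on $\Sigma^n$ has $|\Sigma|^n$ states, so only the constant in the exponent can be improved.

**Corollary 1** *Let $K$ be the mapping kernel (2) with this $\kappa$, where $M_{x,y}$ consists of all pairs of subsequences of equal length, counted by position. For every expansion (1) of $K$ and every large $n$, some feature agrees with no $2^{\gamma n}$-state weighted automaton on the strings of length at most $n$.*

*Proof.* Let $x_I$ be the subsequence of $x$ at the set $I$ of positions, and put

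$$f^\circ(x)=\sum_I(-1)^{|x|-|I|}f(x_I).$$

Since $K(x,y)=\sum_{I,J}\kappa(x_I,y_J)$, Möbius inversion gives $\kappa(x,y)=\sum_jf_j^\circ(x)f_j^\circ(y)$. If matrices $A(\sigma)$ compute $f$ up to length $n$, subtracting the identity from each of them yields an automaton that computes $f^\circ$ up to length $n$. Theorem 1 now applies. □

### 3.2. Definition of the kernel

**Memories.** A *memory* is a string

$$:u_0:u_1:u_2:u_3:u_4\,\#$$

with five non-empty fields. The fields $u_1,\dots,u_4$ are bit strings. The field $u_0$ is a string over $\{0,1\}^5$. We read it as five binary numbers $a,b,c,r,p$, written one above another with the leading bit first. We require that $p$ is odd, that its leading bit is 1, and that $r<p$. The *shape* of a memory consists of its five field lengths and the number $p$.

**Instructions.** To *rotate* a bit string means to move its first bit to the end. Let $a_1,b_1,c_1$ be the leading bits of $a,b,c$. For bits $i$ and $j$, let $w_{i,j}$ be the signed permutation that sends a bit $u$ to $u\oplus i$ with the sign $(-1)^{ju}$. We define four linear maps on the space that has the memories as an orthonormal basis.

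- $\mathsf M$ replaces $r$ with $(2r+b_1a+c_1)\bmod p$, and then rotates $b$ and $c$.
- $\mathsf R$ applies $w_{a_1,c_1}$ to the first bit of $u_1$ and $w_{b_1,\lfloor 2r/p\rfloor}$ to the first bit of $u_2$. It then replaces $r$ with $2r\bmod p$, and rotates $a,b,c,u_1,u_2$.
- $\mathsf R'$ is the same as $\mathsf R$, with $u_3,u_4$ in place of $u_1,u_2$.
- $\mathsf H$ applies the Hadamard matrix $\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}$ to every bit of $a$, $b$ and $c$.

Since $p$ is odd, the first three are signed permutations. All four are orthogonal and preserve the shape.

**Blocks.** A *program* is a non-empty word of instruction symbols. We let $U_t$ denote the map obtained by executing its first $t$ instructions from left to right. A *configuration* is a program with a pointer symbol inserted after some number $t\ge0$ of its letters, followed by a memory. A *block* is the concatenation of two configurations.

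Fix two programs, of lengths $L_1$ and $L_2$, and two shapes. A block is then described by its *clock* $t=(t_1,t_2)$ and its pair $w$ of memories. The lattice points on the boundary of the rectangle $[0,L_1]\times[0,L_2]$ form a cycle of length $\ell=2(L_1+L_2)$. The blocks whose clocks lie on this cycle form a *sector*. They have a common length $\nu$, and $\ell<2\nu$.

Let $\Lambda$ be the matrix indexed by the cycle with 2 on the diagonal, $-1$ between consecutive points, and 0 elsewhere, with one exception: the two entries between $(0,0)$ and $(1,0)$ are $+1$. Put $O_t=U_{t_1}\otimes U_{t_2}$, where each factor refers to its own program. For blocks in the same sector, we define

$$\kappa_0\big((t,w),(t',w')\big)=(\nu^2\Lambda-I)[t,t']\cdot(O_tO_{t'}^{\mathsf T})[w,w'].$$

For all other pairs, $\kappa_0$ is zero. Thus, with $O=\bigoplus_tO_t$, the Gram matrix of a sector is

$$G=O\big((\nu^2\Lambda-I)\otimes I\big)O^{\mathsf T}. \tag{3}$$

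Finally, if $x=x^1\cdots x^m$ and $y=y^1\cdots y^m$ are concatenations of the same number of blocks, we let

$$\kappa(x,y)=\prod_{i=1}^m\kappa_0(x^i,y^i).$$

Otherwise, $\kappa(x,y)=0$. The factorization into blocks is unique, since a block ends at its second $\#$.

**Lemma 1** *The kernel $\kappa$ is positive definite and partitionable.*

The proof is given in Appendix A.

### 3.3. Preliminaries

Let $k$ be a large integer, let $\theta=2^{-k/250}$, and fix a prime $p$ with $2^{k-1}<p<2^k$. The memories with this $p$ and with all fields of length $k$ span the space

$$\mathcal V=\mathbb R^{2^{3k}}\otimes\mathbb R^p\otimes\big(\mathbb R^{2^k}\big)^{\otimes4}.$$

The factors correspond to $(a,b,c)$, to $r$, and to $u_1,\dots,u_4$.

For $k$-bit strings $v$ and $v'$, let $W_{v,v'}=\bigotimes_iw_{v_i,v'_i}$. Let $d(r)=\lfloor2^kr/p\rfloor$, whose bits are the first $k$ binary digits of $r/p$. The map $d$ is injective on $\{0,\dots,p-1\}$, because $p<2^k$. Since $k$ rotations restore a field, the following hold on $\mathcal V$.

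- $\mathsf M^k$ replaces $r$ with $(2^kr+ab+c)\bmod p$, and changes nothing else.
- $\mathsf R^k$ applies $W_{a,c}$ to $u_1$ and $W_{b,d(r)}$ to $u_2$, and then replaces $r$ with $2^kr\bmod p$. The same holds for $\mathsf R'^k$ with $u_3$ and $u_4$.

For a projection $\Pi$ on $\mathbb R^{2^k}$, we define

$$S(\Pi)=\{(v,v'):\|\Pi W_{v,v'}\Pi\|>\theta\}.$$

**Lemma 2** *If $\operatorname{rank}\Pi\le1/\theta$, then $|S(\Pi)|\le2^{1.016k}$.*

*Proof.* The matrices $2^{-k/2}W_{v,v'}$ form an orthonormal basis of the $2^k\times2^k$ matrices. Hence, $\sum_{v,v'}\langle\xi,W_{v,v'}\xi'\rangle^2=2^k$ for unit vectors $\xi$ and $\xi'$. Letting both run through an orthonormal basis of the range of $\Pi$, we obtain

$$\sum_{v,v'}\|\Pi W_{v,v'}\Pi\|_F^2\le2^k\theta^{-2}$$

for the Frobenius norm. Therefore, $|S(\Pi)|\le2^k\theta^{-4}$. □

We call a projection on $\mathcal V$ *thin* if it has the form

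$$P=I\otimes I\otimes\Pi_1\otimes\Pi_2\otimes\Pi_3\otimes\Pi_4,\qquad\operatorname{rank}\Pi_i\le1/\theta.$$

The next lemma is the core of the argument. Its proof is given in Appendix B.

**Lemma 3** *Let $U=\mathsf R'^k\mathsf M^k\mathsf H\mathsf M^k\mathsf R^k$. For sufficiently large $k$, every thin projection $P$ satisfies $\|PUP\|\le3\theta$.*

We also need an inequality for four vectors. Its sign pattern is that of the Bell inequality of Clauser et al. (1969). For $g=(g_1,\dots,g_4)$, we let $\|g\|^2=\sum_j\|g_j\|^2$ and

$$q(g)=\|g\|^2+2\big(\langle g_1,g_2\rangle+\langle g_2,g_3\rangle+\langle g_3,g_4\rangle-\langle g_4,g_1\rangle\big).$$

The symmetric $4\times4$ matrix $Y$ of this form satisfies $\|Y\|\le3$.

**Lemma 4** *Let $P$ and $P'$ be commuting projections. Assume that*

$$Pg_4=g_4,\quad\|Pg_2\|\le\eta\|g_2\|,\quad P'g_1=g_1,\quad\|P'g_3\|\le\eta\|g_3\|.$$

*Then, $q(g)\ge-6\eta\|g\|^2$.*

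*Proof.* Put $g'=(g_1,(I-P)g_2,(I-P')g_3,g_4)$. The value $q(g')$ is the sum of the values of $q$ on the components of $g'$ in the four joint eigenspaces of $P$ and $P'$. In each of them, one of $g'_2,g'_4$ vanishes, and so does one of $g'_1,g'_3$. The remaining two vectors are cyclically adjacent, so $q$ is the squared norm of their sum or difference. Hence, $q(g')\ge0$.

Since $\|g-g'\|\le\eta\|g\|$ and $\|g+g'\|\le2\|g\|$, we have $|q(g)-q(g')|\le6\eta\|g\|^2$. □

### 3.4. A proof to Theorem 1

Let $k=\lfloor(n-16)/18\rfloor$. For large $n$, any $s\le2^{\gamma n}$ satisfies $s^2\le1/\theta$. Let $X$ be the sector in which both memories have the shape of Section 3.3 and both programs are the word

$$\mathsf R^k\,\mathsf M^k\,\mathsf H\,\mathsf M^k\,\mathsf R'^k.$$

The programs have length $L=4k+1$, the blocks have length $\nu=18k+16\le n$, and $U_L$ is the map $U$ of Lemma 3.

We divide the cycle into four arcs of $L$ points:

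$$\begin{aligned}I_1&=\{(i,0):1\le i\le L\},& I_2&=\{(L,i):1\le i\le L\},\\ I_3&=\{(i,L):0\le i<L\},& I_4&=\{(0,i):0\le i<L\}.\end{aligned}$$

For $f\in\mathbb R^X$, let $f_t\in\mathcal V\otimes\mathcal V$ be its restriction to the clock $t$, and put

$$g_j=\sum_{t\in I_j}O_t^{\mathsf T}f_t. \tag{4}$$

The Cauchy–Schwarz inequality gives $\|g\|^2\le L\|f\|^2$. If $B$ is the $4L\times4$ matrix whose columns indicate the arcs, then $q(g)=f^{\mathsf T}Zf$ for

$$Z=O\big(BYB^{\mathsf T}\otimes I\big)O^{\mathsf T}.$$

We evaluate $Z$ in two ways.

**The value on the kernel.** The matrix $B^{\mathsf T}\Lambda B$ has 2 on the diagonal and 0 between opposite arcs. Between adjacent arcs it has $-1$, except for $+1$ between $I_4$ and $I_1$. Also, $B^{\mathsf T}B=L\cdot I$. Hence,

$$\operatorname{tr}\big(YB^{\mathsf T}(\nu^2\Lambda-I)B\big)=\nu^2(8-8)-4L=-4L. \tag{5}$$

Since $\operatorname{tr}(\nu^2\Lambda-I)=4L(2\nu^2-1)$, Formula (3) yields

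$$\frac{\operatorname{tr}(ZG)}{\operatorname{tr}G}=-\frac1{2\nu^2-1}<-\frac1{2\nu^2}. \tag{6}$$

**The value on a simple feature.** Let $f$ have $s\le2^{\gamma n}$ states. For $1\le i\le4$, the field $u_i$ of the first memory occupies the same interval of positions in all strings of $X$. If we fix the other letters, $f$ becomes a function of $u_i$. This function is a linear combination of the $s^2$ entries of the product of the matrices of $f$ over that interval.

Let $\Pi_i$ project onto the span of these $s^2$ functions. We obtain a thin projection $P$ such that $(P\otimes I)f_t=f_t$ for every $t$. In the same way, the second memory gives a thin $P'$ such that $(I\otimes P')f_t=f_t$.

On $I_4$, the first factor of $O_t$ is the identity, so $(P\otimes I)g_4=g_4$. On $I_2$, the first factor is $U$, so $y=(U\otimes I)g_2$ satisfies $(P\otimes I)y=y$. Lemma 3 then gives

$$\|(P\otimes I)g_2\|=\|(PU^{\mathsf T}P\otimes I)y\|\le3\theta\|g_2\|.$$

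Likewise, $(I\otimes P')g_1=g_1$ and $\|(I\otimes P')g_3\|\le3\theta\|g_3\|$. The projections $P\otimes I$ and $I\otimes P'$ commute. Therefore, for large $k$, Lemma 4 shows

$$f^{\mathsf T}Zf\ge-18\theta L\|f\|^2\ge-\frac{\|f\|^2}{4\nu^2}. \tag{7}$$

If $G=\sum_jf_jf_j^{\mathsf T}$ held with such features, summing (7) would give $\operatorname{tr}(ZG)\ge-\operatorname{tr}G/(4\nu^2)$. This contradicts (6). □

## 4. Approximating the feature map

The gap between (6) and (7) is small for one block, but it accumulates over many blocks. Let $X$ be the sector of Section 3.4, and let $X^m$ be the set of concatenations of $m$ of its members.

**Theorem 2** *Let $n$ be sufficiently large, let $m\ge1$, and let $\kappa'$ have $2^{\gamma n}$-state features on $X^m$. Let $\phi$ and $\psi$ be any maps from $X^m$ to a common Hilbert space whose Gram matrices are given by $\kappa$ and $\kappa'$, respectively. Then,*

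$$\sum_{x\in X^m}\|\phi(x)-\psi(x)\|^2\ \ge\ \big(1-e^{-2\gamma m/n^4}\big)\sum_{x\in X^m}\|\phi(x)\|^2.$$

For $m=n^5$, the strings have length at most $N=n^6$, and the factor is $1-e^{-2\gamma N^{1/6}}$. In particular, we may take any exact expansion of $\kappa$ for $\phi$, and let $\psi$ keep only the features with $2^{\gamma n}$ states. We find that these features together carry at most the fraction $e^{-2\gamma N^{1/6}}$ of the trace.

*Proof.* The Gram matrix of $\kappa$ on $X^m$ is $G^{\otimes m}$. Let $G'$ be that of $\kappa'$. We may assume $G'\ne0$. Choose an orthonormal eigenbasis $(\xi_o)$ of $Z$, with eigenvalues $\lambda_o$. For $\boldsymbol o=(o_1,\dots,o_m)$, put $\xi_{\boldsymbol o}=\xi_{o_1}\otimes\cdots\otimes\xi_{o_m}$. We define two probability distributions by

$$\mu(o)=\frac{\xi_o^{\mathsf T}G\xi_o}{\operatorname{tr}G},\qquad\mu'(\boldsymbol o)=\frac{\xi_{\boldsymbol o}^{\mathsf T}G'\xi_{\boldsymbol o}}{\operatorname{tr}G'}.$$

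By (6), the mean of $\lambda$ under $\mu$ is less than $-1/(2\nu^2)$. Moreover, $|\lambda_o|\le3L\le\nu$. The matrix $\Gamma=B^{\mathsf T}(\nu^2\Lambda-I)B$ is positive semidefinite with trace at most $8\nu^2$, so

$$\sum_o\mu(o)\lambda_o^2=\frac{L\operatorname{tr}(Y^2\Gamma)}{4L(2\nu^2-1)}\le\frac{18\nu^2}{2\nu^2-1}\le16.$$

Let $\rho$ be the conditional distribution of $o_i$ under $\mu'$, given values $o_1,\dots,o_{i-1}$ of positive probability. If we contract an $s$-state function with fixed vectors in all blocks but the $i$-th, we obtain an $s$-state function on $X$, since only its boundary vectors change. We apply (7) to these contractions, and sum over the features of $\kappa'$ and over $o_{i+1},\dots,o_m$. It follows that the mean of $\lambda$ under $\rho$ is at least $-1/(4\nu^2)$.

Let $\delta=\|\sqrt\rho-\sqrt\mu\|_2$. From $\rho-\mu=(\sqrt\rho-\sqrt\mu)^2+2\sqrt\mu(\sqrt\rho-\sqrt\mu)$, we obtain

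$$\frac1{4\nu^2}\le\sum_o\lambda_o\big(\rho(o)-\mu(o)\big)\le\nu\delta^2+8\delta.$$

This forces $\delta\ge1/(40\nu^2)$, and hence

$$\sum_o\sqrt{\mu(o)\rho(o)}=1-\frac{\delta^2}2\le e^{-\gamma/n^4}.$$

Summing out $o_m,o_{m-1},\dots,o_1$ in this order gives

$$\sum_{\boldsymbol o}\sqrt{\mu^{\otimes m}(\boldsymbol o)\,\mu'(\boldsymbol o)}\le\epsilon,\qquad\epsilon=e^{-\gamma m/n^4}. \tag{8}$$

Let $\Phi$ and $\Psi$ be the linear maps with columns $\phi(x)$ and $\psi(x)$. Computing their Frobenius inner product in the basis $(\xi_{\boldsymbol o})$, we have

$$\langle\Phi,\Psi\rangle_F\le\sum_{\boldsymbol o}\|\Phi\xi_{\boldsymbol o}\|\,\|\Psi\xi_{\boldsymbol o}\|\le\epsilon\|\Phi\|_F\|\Psi\|_F.$$

Therefore, $\|\Phi-\Psi\|_F^2\ge(1-\epsilon^2)\|\Phi\|_F^2$. □

The proof also gives the statement on tensor networks made in the abstract. The indicator of $X^m$ has a bounded number of states, since it only has to keep track of the pointers and of the comparison $r<p$. Hence, $G^{\otimes m}$, padded with zeros and normalized, is a matrix product density operator of bounded bond dimension.

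The real and imaginary parts of a complex matrix product state of bond dimension $s$ have $2s$ states. By (8), measuring in the basis $(\xi_{\boldsymbol o})$, with one more outcome for the strings outside $X^m$, separates our operator from every mixture of such states with $2s\le2^{\gamma n}$. The trace distance is at least $1-\epsilon$.

## 5. Random features

A random feature method draws functions $f$ such that $\mathbb E f(x)f(y)$ is close to the kernel, and averages over the draws. Fourth moments control the variance of this average. The error is measured entry by entry here, so Theorem 2 does not apply. The same quadratic form nevertheless gives an exponential bound.

**Theorem 3** *For every sufficiently large $n$, there is a set $X'$ of strings, of a common length at most $n$, on which $\kappa(x,x)$ is a constant less than $2n^2$, and for which the following holds. If a random function $f$ on $X'$ always has $2^{\gamma n}$ states, and $\mathbb Ef(x)^4\le2^{\gamma n}$ for all $x\in X'$, then*

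$$\max_{x,y\in X'}\big|\mathbb Ef(x)f(y)-\kappa(x,y)\big|>\frac1n.$$

*Proof.* We take $k$ and the shapes as in Section 3.4, but let both programs be $\mathsf R^k$. Let $X'$ be this sector, so that $L=k$ and $U_L=\mathsf R^k$. We define the arcs and the vectors $g_j$ as in (4).

For a pair $w$ of memories, let $q_w(f)=q(g_1(w),\dots,g_4(w))$. Every $O_t$ is now a signed permutation. Hence, $q_w(f)$ is a sum of at most $16L^2$ terms $\pm f(x)f(y)$. By (3) and (5), replacing each $f(x)f(y)$ with $\kappa(x,y)$ gives $-4L$. If the assertion fails, $n\ge18L$ implies

$$\mathbb E\,q_w(f)\le-4L+16L^2/n\le-3L\qquad\text{for every }w. \tag{9}$$

Now fix a realization of $f$, and form $P$ and $P'$ as before. Let $D$ project onto the memories with $(a,c)\notin S(\Pi_1)$, and define $D'$ in the same way for the second memory. The projection $D$ commutes with $P$ and $\mathsf R^k$, and $\|P\mathsf R^kPD\|\le\theta$. The same holds for $D'$ and $P'$. Consequently, the vectors $(D\otimes D')g_j$ satisfy the assumptions of Lemma 4 with $\eta=\theta$. If $\Omega$ is the set of the $w$ kept by $D\otimes D'$, we obtain

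$$\sum_{w\in\Omega}q_w(f)\ge-6\theta L\|f\|^2.$$

By Lemma 2, the fraction of the $w$ outside $\Omega$ is at most $2\cdot2^{-0.984k}\le\theta^2$. Applying the Cauchy–Schwarz inequality to these $w$, and writing $\operatorname{avg}$ for uniform averages, we have

$$\operatorname{avg}_wq_w(f)\ge-24\theta L^2\operatorname{avg}_xf(x)^2-\theta\big(\operatorname{avg}_wq_w(f)^2\big)^{1/2}.$$

The moment assumption gives $\mathbb Ef(x)^2\le2^{\gamma n/2}$ and $\mathbb Eq_w(f)^2\le(16L^2)^2\,2^{\gamma n}$. Therefore,

$$\mathbb E\operatorname{avg}_wq_w(f)\ge-40L^2\theta\,2^{\gamma n/2}\ge-40L^2\theta^{3/4}.$$

The right-hand side tends to zero, which contradicts (9). □

The theorem also covers explicit maps $\psi=(f_1,\dots,f_J)$, by taking $f=\sqrt Jf_j$ with $j$ uniform. If every $f_j$ has $2^{\gamma n}$ states and the entrywise error is at most $1/n$, then $J>2^{\gamma n}/(4n^4)$. By contrast, a Gaussian random projection attains this error with polynomially many unrestricted features. Thus, a short feature vector exists and the kernel is cheap to evaluate, but small automata cannot compute the entries of any such vector.

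## 6. Future work

The hidden degree of our kernel is a large constant, which we have not tried to reduce. By Example 2, the least hidden degree at which features of superpolynomial size become necessary is at least three. Its value is unknown.

Theorem 3 concerns an error of order $n^{-3}$ relative to the diagonal. We do not know whether small random automata suffice for a constant relative error. Also, our proof uses the bound on the number of states at several positions of the string, and we do not know whether a bound at one position is enough.

Finally, our kernel was built for the proof. It remains to be seen whether kernels without simple features are useful on real data.

## Appendix A. A proof to Lemma 1

**Positive definiteness.** The matrix $\Lambda$ equals $2I-C-C^{\mathsf T}$ for a signed cyclic shift $C$ with $C^\ell=-I$. Its eigenvalues are therefore of the form $2-2\cos((2j+1)\pi/\ell)$. They are at least

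$$4\sin^2\frac{\pi}{2\ell}\ge\frac4{\ell^2}>\frac1{\nu^2}.$$

By (3), the Gram matrix of every sector is positive definite. The Gram matrix of $\kappa$ on $\Sigma^n$ is a direct sum of a zero matrix and of tensor products of such matrices.

**The instructions are rational.** The memories form a regular language, since $r<p$ is checked by comparing digits. For $\mathsf M$, $\mathsf R$ and $\mathsf R'$, the pairs of memories with entry $+1$ form a regular language, and so do those with entry $-1$.

Indeed, a nondeterministic automaton can guess the few leading bits involved, and check each rotation by remembering one bit. For $\mathsf M$, it also has to check

$$r_{\rm new}=2r+b_1a+c_1-jp.$$

Here, $j\in\{0,1,2,3\}$, because $r<p$ and $a<2p$. Once $b_1$, $c_1$ and $j$ are guessed, this is a linear equation with bounded coefficients, which is checked with bounded carries. The equation $r_{\rm new}=2r-jp$ for $\mathsf R$ and $\mathsf R'$ is checked in the same way, and $j=\lfloor2r/p\rfloor$ there.

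An entry of $\mathsf H$ between two memories is a product with one factor per position, each depending only on the two letters at that position. Hence, $\mathsf H$ is rational as well.

**The kernel is rational.** We define matrices indexed by configurations. Let $\mathsf S$ move the pointer over the next instruction and apply that instruction to the memory. It gives zero if the pointer is at the end. This matrix is a sum over the four instructions, and each term is the concatenation of a regular condition on the programs with the matrix of the instruction. Thus, $\mathsf S$ is rational.

Let $E_0$ and $E_1$ be the diagonal projections onto the configurations with the pointer at the start and at the end. These, the identity $I$ on configurations, and $\mathsf S_0=\mathsf SE_0$ are rational. Put

$$E=E_0+E_1,\qquad\Delta=2I-E-\mathsf S-\mathsf S^{\mathsf T}.$$

For a fixed program and shape, the submatrix of $\mathsf S$ from time $t$ to time $t+1$ is $U_{t+1}U_t^{\mathsf T}$. So $\Delta$ is the Laplacian of a path, tensored with the identity and conjugated by $\bigoplus_tU_t$. Adding the four sides of the rectangle and changing the sign of one edge, we obtain

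$$\kappa_0=\nu^2\Big(\Delta\otimes E+E\otimes\Delta+2(\mathsf S_0+\mathsf S_0^{\mathsf T})\otimes E_0\Big)-\big(E\otimes I+I\otimes E-E\otimes E\big).$$

Each tensor product is a concatenation, and $\nu$ is the length of the string. Hence, $\kappa_0$ is rational. The kernel $\kappa$ is its Kleene star, so it is rational, and therefore partitionable. □

## Appendix B. A proof to Lemma 3

We use the following special case of the main theorem of Stevens & de Zeeuw (2017). The first bound with an exponent below $3/2$ is due to Bourgain et al. (2004), and our argument needs such an exponent.

**Theorem 4 (Stevens & de Zeeuw, 2017)** *There is a constant $C_0$ with the following property. If $p$ is prime and $m\le p^{1.3}$, then at most $m$ points and at most $m$ lines in $\mathbb F_p^2$ have at most $C_0m^{22/15}$ incidences.*

Write $P=P_{12}P_{34}$, where $P_{12}$ applies $\Pi_1\otimes\Pi_2$ and $P_{34}$ applies $\Pi_3\otimes\Pi_4$. The projection $P_{12}$ commutes with $\mathsf R'$, $\mathsf M$ and $\mathsf H$, while $P_{34}$ commutes with $\mathsf R$, $\mathsf M$ and $\mathsf H$. Hence,

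$$PUP=T'\mathsf HT,\qquad T=\mathsf M^kP_{12}\mathsf R^kP_{12},\qquad T'=P_{34}\mathsf R'^kP_{34}\mathsf M^k.$$

We call the span of the memories with given $(a,b,c,r)$ a *cell*. Both $T$ and $T'$ have norm at most one, and each of them maps cells into cells according to a permutation. By Section 3.3, with residues taken modulo $p$, they act as follows.

- $T$ enters the cell $(a,b,c,r)$ by applying $\Pi_1W_{a,c}\Pi_1\otimes\Pi_2W_{b,d(r_0)}\Pi_2$ to $(u_1,u_2)$, where $r_0=4^{-k}(r-ab-c)$.
- $T'$ leaves the cell $(a,b,c,r)$ by applying $\Pi_3W_{a,c}\Pi_3\otimes\Pi_4W_{b,d(r_1)}\Pi_4$ to $(u_3,u_4)$, where $r_1=2^kr+ab+c$.

A cell is *bad for $T$* if $(a,c)\in S(\Pi_1)$ and $(b,d(r_0))\in S(\Pi_2)$. It is *bad for $T'$* if $(a,c)\in S(\Pi_3)$ and $(b,d(r_1))\in S(\Pi_4)$. Let $D$ and $D'$ project onto the cells that are bad for $T$ and for $T'$, respectively. Then $\|(I-D)T\|\le\theta$ and $\|T'(I-D')\|\le\theta$, so

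$$\|PUP\|\le2\theta+\|D'\mathsf HD\|. \tag{10}$$

We fix $r$, and count the triples $(a,b,c)$ whose cell is bad for $T$. We have $d(r_0)=h(ab+c)$ for an injective map $h:\mathbb F_p\to\{0,1\}^k$. Reducing modulo $p$, consider

- the lines $y=ax+c$ with $(a,c)\in S(\Pi_1)$, and
- the points $(b,y)$ with $(b,h(y))\in S(\Pi_2)$.

By Lemma 2, there are at most $2^{1.016k}\le p^{1.3}$ of each. A bad triple gives an incidence between the point $(b,ab+c)$ and the line $y=ax+c$. An incidence determines $a$, $b$ and $c$ modulo $p$. Since $2^k<2p$, it arises from at most eight triples. By Theorem 4, for large $k$, the number of bad triples is at most

$$8C_0\,2^{1.016k\cdot22/15}\le8C_0\,2^{1.491k}\le2^{1.496k}=\theta\,2^{3k/2}.$$

The same count applies to $T'$.

The map $\mathsf H$ preserves $r$ and $u_1,\dots,u_4$, and acts on $(a,b,c)$ by a matrix with entries $\pm2^{-3k/2}$. For each $r$, the operator $D'\mathsf HD$ selects a submatrix of it with at most $\theta2^{3k/2}$ rows and at most $\theta2^{3k/2}$ columns. The Frobenius norm of this submatrix is at most $\theta$. Therefore, $\|D'\mathsf HD\|\le\theta$, and (10) proves the lemma. □
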